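\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\FIL}{\mathcal{F}}
\DeclareMathOperator{\PROJ}{Proj}

\begin{document}

\title{A correction and a short convergence proof for structure-aware
reinforcement learning of admission thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server can avoid overload by offloading requests when its CPU load
exceeds a threshold. Jitani et al.\ learn such thresholds with a
discounted-cost version of SALMUT (Structure-Aware Learning for Multiple
Thresholds). Their main theorem states that the algorithm converges almost
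surely and that the gradient of the cost tends to zero. We show, with a
two-state instance of their model, that this statement is false as printed. We
then correct the algorithm so that it has the mean dynamics used in their proof.
Under the original step-size conditions, the critic error and the projected
gradient tend to zero and the cost converges, almost surely. The iterates have a
single limit whenever the stationary points are countable in number. The proof
is one elementary descent criterion, applied first to the critic and then to the
thresholds. It uses no differential equation and no stochastic approximation
theorem.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} edge server has little spare capacity, and a burst of
requests can overload it. One defense is to offload some requests before the CPU
saturates. Traffic statistics are rarely known, so it is natural to find the
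offloading rule by reinforcement learning. When good rules are of threshold
type, only the thresholds have to be learned. Roy et al.~\cite{Roy} introduced a
two time-scale algorithm of this kind, called SALMUT, for average-cost problems.
Jitani et al.~\cite{Jitani} adapted it to overload protection with discounted
cost. Their main result \cite[Theorem~2]{Jitani} states that the algorithm
converges almost surely and that $\nabla J(\tau_n)\to0$, where $\tau_n$ is the
vector of thresholds and $J$ is the cost.

Results of this type are usually proved by comparing the iterates with an
ordinary differential equation (ODE); see \cite{KondaBorkar,KushnerYin}. The
argument in \cite{Jitani} invokes a stability theorem for fixed-point
ODEs~\cite{BorkarSoumyanath}, a two time-scale theorem~\cite{Borkar}, and a
boundedness criterion~\cite{BorkarMeyn}. A complete proof must also deal with
two further features. The samples come from a Markov chain that depends on
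$\tau_n$, and the thresholds are clipped, which can make the limiting vector
field discontinuous.

The closest treatment of both features that we know is by Singh, Borkar, and
Moulines~\cite{Singh}. They combine blockwise concentration bounds with the
Skorokhod map, and obtain rates for polynomial step sizes under a uniform
Lyapunov decrease condition. The martingale approach of
Vidyasagar~\cite{Vidyasagar} avoids tracking an ODE, but it has no projection
and assumes a globally exponentially stable equilibrium. Alacaoglu and
Lyu~\cite{Alacaoglu} handle projection and Markov data for stochastic gradient
descent, where there is no critic.

We looked for a short proof of \cite[Theorem~2]{Jitani} and found that the
statement has to be changed first. This paper contributes the following.
\begin{itemize}
\item We show that the theorem is false as printed
(Proposition~\ref{prop:counter}). The gradient may have no zero among the
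admissible thresholds. Moreover, the printed algorithm may stay away from all
constrained stationary points.
\item We give a criterion (Proposition~\ref{prop:descent}) that turns a one-step
inequality into almost sure convergence under Markov sampling.
\item We apply the criterion twice to prove a corrected theorem
(Theorem~\ref{th:main}), with no condition on the step sizes beyond those
of~\cite{Jitani}.
\end{itemize}
Apart from elementary analysis, the proofs use two classical facts. A martingale
that is bounded in $L^2$ converges almost surely~\cite{Williams}. The critical
values of a $C^\infty$ map between finite-dimensional manifolds form a null set
(Sard's theorem~\cite{Sard}).

Sec.~\ref{sec:model} recalls the model and Sec.~\ref{sec:counter} gives the
counterexample. Sec.~\ref{sec:RL} contains the corrected algorithm and its
convergence theorem, and Sec.~\ref{sec:conclusion} lists what we do not prove.
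The main proofs are in the appendices. All references to \cite{Jitani} are to
the arXiv version of July 2021.

\section{Model and Problem Formulation}\label{sec:model}

\subsection{System model}

We use the discrete-time model of \cite[Sec.~III]{Jitani}. A state $s=(x,\ell)$
consists of a queue length $x\in\{0,\dots,\mathsf X\}$ and a CPU load
$\ell\in\{0,\dots,\mathsf L\}$. The action $a\in\mathcal A=\{0,1\}$ is to accept
($a=0$) or to offload ($a=1$). With arrival rate $\lambda>0$, service rate
$\mu>0$, and $k$ cores, the next event is an arrival with probability
$\lambda/(\lambda+\min\{x,k\}\mu)$ and a departure otherwise. A resource
requirement $r$ is drawn from a fixed law on $\{1,\dots,\mathsf R\}$. Then
\begin{itemize}
\item an accepted arrival leads to
$(\min\{x+1,\mathsf X\},\min\{\ell+r,\mathsf L\})$;
\item an offloaded arrival leaves the state unchanged;
\item a departure leads to $([x-1]^+,[\ell-r]^+)$.
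\end{itemize}
Let $q(s'|s,a)$ denote the resulting kernel. The discount factor is
$\beta\in(0,1)$ and the per-step cost is
\begin{equation}\label{eq:cost}
\rho(s,a)=h[x-k]^+ + c(\ell)+p(\ell)\,a,
\end{equation}
where $c$ and $c+p$ are weakly increasing. Our positive results hold for every
cost table $\rho$. We fix an initial state $s_0$ and work on the set
$\mathcal S$ of states reachable from it.

\subsection{Threshold policies}

Fix $T>0$. For $\tau\in\REAL^{\mathsf X+1}$, the policy $\pi_\tau$ accepts with
probability
\[
\pi_\tau(0|x,\ell)=f(\tau(x),\ell)=\frac{1}{1+e^{(\ell-\tau(x))/T}}.
\]
Let $P_\tau$, $V_\tau$, and $Q_\tau$ be its state transition matrix, value
function, and action-value function, and let $J(\tau)=V_\tau(s_0)$. We write
distributions as row vectors, with $\delta_s$ the point mass at $s$. The
discounted occupancy measure
$d_\tau=(1-\beta)\delta_{s_0}(I-\beta P_\tau)^{-1}$ satisfies
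\begin{equation}\label{eq:occupancy}
d_\tau=(1-\beta)\delta_{s_0}+\beta d_\tau P_\tau .
\end{equation}
It is positive on $\mathcal S$, because both actions have positive probability.
Since $I-\beta P_\tau$ is invertible, all these quantities are $C^\infty$ in
$\tau$.

For $s=(x,\ell)$, define
\[
G(\tau,Q,s)=[Q(s,0)-Q(s,1)]\,\nabla_\tau f(\tau(x),\ell).
\]
Differentiating the Bellman equation of $\pi_\tau$ gives
$\nabla V_\tau=G(\tau,Q_\tau,\cdot)+\beta P_\tau\nabla V_\tau$. Solving for
$\nabla V_\tau$ yields the policy gradient formula~\cite{Sutton}
\begin{equation}\label{eq:gradient}
\sum_{s}d_\tau(s)\,G(\tau,Q_\tau,s)=(1-\beta)\nabla J(\tau).
\end{equation}

\subsection{Stationary thresholds}

The thresholds are confined to $K=[0,\mathsf L]^{\mathsf X+1}$. Let $\PROJ$ be
the Euclidean projection onto $K$, which clips each coordinate. The stationary
points of $J$ on $K$ form the set
\begin{align*}
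\Sigma&=\{\tau\in K:\langle\nabla J(\tau),y-\tau\rangle\ge0
\text{ for all }y\in K\}\\
&=\{\tau\in K:\tau=\PROJ[\tau-\nabla J(\tau)]\}.
\end{align*}
An interior point of $K$ lies in $\Sigma$ exactly when $\nabla J$ vanishes
there.

\section{A counterexample to the original statement}\label{sec:counter}

After a transition from $s_n$ to $s_n'$ under action $a_n$, the algorithm of
\cite[Sec.~IV-B]{Jitani} sets
\begin{multline}\label{eq:old-critic}
Q_{n+1}(s_n,a_n)=(1-b^1_n)Q_n(s_n,a_n)\\
+b^1_n\bigl[\rho(s_n,a_n)+\beta\min_{a'}Q_n(s_n',a')\bigr]
\end{multline}
and
\begin{equation}\label{eq:old-actor}
\tau_{n+1}=\PROJ[\tau_n+b^2_n\,G(\tau_n,Q_n,s_n)].
\end{equation}
It starts from $Q_0=0$ and a random $\tau_0\in K$. The step sizes are positive
and deterministic, and satisfy
\begin{equation}\label{eq:steps}
\sum_n b^i_n=\infty,\quad \sum_n (b^i_n)^2<\infty\quad(i=1,2),\quad
\frac{b^2_n}{b^1_n}\to0.
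\end{equation}

\begin{proposition}\label{prop:counter}
There is an instance of the model with $\mathsf X=\mathsf L=1$ for which the
following hold.
\begin{enumerate}
\item $\partial J/\partial\tau(0)$ is bounded below by a positive constant on
$K$, and $\Sigma=\{(0,1)\}$.
\item If $b^1_n\le1$ for all $n$, then
\eqref{eq:old-critic}--\eqref{eq:old-actor} give $\tau_n(0)=\tau_0(0)$ for all
$n$. This holds on every sample path and for either sign in
\eqref{eq:old-actor}.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

By the first part, no algorithm confined to $K$ can guarantee
$\nabla J(\tau_n)\to0$, so the conclusion has to be stated in terms of $\Sigma$.
By the second part, the printed algorithm does not reach $\Sigma$ either when
$\tau_0(0)>0$. The cause is the minimum in \eqref{eq:old-critic}. The fixed
point of that update is the optimal action-value function, whereas
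\cite[Appendix~C]{Jitani} identifies it with $Q_\tau$, which is the function
required in \eqref{eq:gradient}.

\section{Structure-aware reinforcement learning}\label{sec:RL}

\subsection{The corrected algorithm}

The proof in \cite{Jitani} presumes that the critic estimates $Q_\tau$ and that
the thresholds move along $-\nabla J$. Algorithm~\ref{alg:main} achieves this
through three changes.

First, the critic averages over the current policy instead of minimizing. For
$\theta=(\tau,Q)$ and $\omega=(s,a,s')$, its temporal difference is
\[
D(\theta,\omega)=\rho(s,a)+\beta\sum_{a'}\pi_\tau(a'|s')Q(s',a')-Q(s,a).
\]
Second, the sign in \eqref{eq:old-actor} is reversed, because $J$ is a cost.
Third, the chain restarts with probability $1-\beta$, a standard
device~\cite{Konda}. The gradient estimate in \cite{Jitani} presupposes that
states are sampled from $d_\tau$, and by \eqref{eq:occupancy} the restarts make
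$d_\tau$ the stationary law. Without such weighting, the mean update of a policy
gradient method need not be a gradient~\cite{Nota}.

\begin{algorithm}[t]
\caption{Corrected two time-scale SALMUT}\label{alg:main}
Start from $s_0$, any fixed $Q_0$, and any $\tau_0\in K$\;
\For{$n=0,1,2,\dots$}{
Draw $a_n\sim\pi_{\tau_n}(\cdot|s_n)$ and $s_n'\sim q(\cdot|s_n,a_n)$\;
Write $\theta_n=(\tau_n,Q_n)$ and $\omega_n=(s_n,a_n,s_n')$\;
Obtain $Q_{n+1}$ by adding $b^1_nD(\theta_n,\omega_n)$ to the entry
$(s_n,a_n)$ of $Q_n$\;
Set $\tau_{n+1}=\PROJ[\tau_n-b^2_n\,G(\tau_n,Q_n,s_n)]$\;
By an independent coin, set $s_{n+1}=s_n'$ with probability $\beta$ and
$s_{n+1}=s_0$ otherwise\;
}
\end{algorithm}

One iteration corresponds to one transition of the discrete-time model. If $s_0$
is reachable from every state of $\mathcal S$, a restart needs no physical
reset: the learner may pause until the system returns to $s_0$.

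\subsection{A descent criterion}

The iterates are bounded for a simple reason. Once $b^1_n\le1$, the updated
entry of $Q_n$ is a convex combination of its old value and a number of modulus
at most $\|\rho\|_\infty+\beta\|Q_n\|_\infty$. From then on,
\[
\|Q_{n+1}\|_\infty\le\max\{\|Q_n\|_\infty,\ \|\rho\|_\infty/(1-\beta)\}.
\]
Hence $\theta_n$ stays in a deterministic compact box $\Theta$.

Let $(\xi_n,\Xi,\gamma_n)$ stand for either $(\theta_n,\Theta,b^1_n)$ or
$(\tau_n,K,b^2_n)$. In both cases $\xi_n$ includes $\tau_n$, and
\begin{equation}\label{eq:slow}
|\xi_{n+1}-\xi_n|\le C\gamma_n
\end{equation}
for a deterministic constant $C$, where $|\cdot|$ is the Euclidean norm. Given a
real function $H(\xi,\omega)$, define its mean
\[
\bar H(\xi)=\sum_{s,a,s'}d_\tau(s)\,\pi_\tau(a|s)\,q(s'|s,a)\,H(\xi,s,a,s').
\]

\begin{proposition}\label{prop:descent}
Let $W\colon\Xi\to\REAL$ be continuous and let $H$ be Lipschitz in $\xi\in\Xi$.
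Suppose that
\begin{enumerate}
\item[(a)] $W(\xi_{n+1})\le W(\xi_n)+\gamma_n[H(\xi_n,\omega_n)+o(1)]$ almost
surely;
\item[(b)] $\bar H\le0$ on $\Xi$;
\item[(c)] the set $\{W(\xi):\bar H(\xi)=0\}$ has empty interior.
\end{enumerate}
Then, almost surely, $W(\xi_n)$ converges and $\bar H(\xi_n)\to0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{th:main}
Under \eqref{eq:steps}, Algorithm~\ref{alg:main} has the following properties
almost surely.
\begin{enumerate}
\item $Q_n-Q_{\tau_n}\to0$.
\item $J(\tau_n)$ converges, and every limit point of $\{\tau_n\}$ lies in
$\Sigma$. Thus
\[
\tau_n-\PROJ[\tau_n-\nabla J(\tau_n)]\to0,
\]
and $\nabla J(\tau_n)\to0$ on paths that have no limit point on the boundary of
$K$.
\item If $\Sigma$ is finite or countable, then
$(\tau_n,Q_n)\to(\tau^\circ,Q_{\tau^\circ})$ for some $\tau^\circ\in\Sigma$.
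\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The argument in \cite{Jitani} treats every equilibrium as asymptotically stable,
and hence as isolated. Part~3 needs only countability, which holds for
Lebesgue-almost every cost table $\rho\in\REAL^N$, where $N=2|\mathcal S|$.

To see this, let $F$ be a relatively open face of $K$ of positive dimension. The
gradient of $J$ along $F$ has the form $M(\tau)\rho$, with $M$ smooth. The matrix
$M(\tau)$ has full row rank by \eqref{eq:gradient}, because $\rho\mapsto Q_\tau$
is a linear bijection and every queue length occurs in $\mathcal S$. So
$\{(\tau,\rho)\in F\times\REAL^N:M(\tau)\rho=0\}$ is a manifold of dimension
$N$. By Sard's theorem, almost every $\rho$ is a regular value of its projection
to $\REAL^N$. The fiber over such a $\rho$ is discrete, so $\Sigma\cap F$ is
countable. There are finitely many faces, and the claim follows.
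\end{remark}

\begin{remark}
The ingredients of the proof have earlier sources. The correction term in
Lemma~\ref{lem:noise} is a perturbed test function in the sense of Kushner and
Yin~\cite{KushnerYin}. Condition~(c), and its verification by Sard's theorem,
are familiar from Bena\"im~\cite{Benaim} and Andrieu, Moulines, and
Priouret~\cite{Andrieu}. The critic inequality is a discounted form of that of
Tsitsiklis and Van Roy~\cite{TVR}. The use of the Moreau envelope for projected
stochastic gradients is due to Davis and Drusvyatskiy~\cite{Davis}, and was
extended to Markov data in~\cite{Alacaoglu}. The simplification here is that a
criterion tolerating an $o(1)$ error serves for both time scales. The motion of
the thresholds is such an error for the critic, and the critic error is such an
error for the thresholds. No tracking rate is needed.
\end{remark}

\section{Conclusion and Limitations}\label{sec:conclusion}

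The convergence theorem of \cite{Jitani} cannot be proved as printed. With the
critic, the sign, and the sampling corrected, and with stationarity understood
relative to $K$, convergence follows from two one-step inequalities.

We do not prove that $\tau_n$ has a single limit when $\Sigma$ is uncountable.
The generic statement in Remark~1 does not exclude this case for a particular
cost of the form \eqref{eq:cost}. Even without a critic, the single-limit
theorems that we know for non-isolated stationary points ask more of the step
sizes than square summability~\cite{Tadic,Dereich}. We also give no rate, and we
do not show that the limit points are local minima. The analysis assumes
time-homogeneous traffic and has no bearing on the experiments in \cite{Jitani}.

\appendices

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Take $\mathsf X=\mathsf L=\mathsf R=k=1$, $\lambda=\mu$, $\beta=1/2$, $h=0$,
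$c\equiv0$, $p(0)=0$, and $p(1)=1$. Start from $A=(0,0)$. The only other
reachable state is $B=(1,1)$. At $A$, accepting leads to $B$ and offloading
leads to $A$. At $B$, either action leads to $A$ or $B$ with equal probability.
The only nonzero cost is $\rho(B,1)=1$.

Let $u=f(\tau(0),0)$ and $v=1-f(\tau(1),1)$. The Bellman equations are
\begin{align*}
V_\tau(A)&=\tfrac12[(1-u)V_\tau(A)+uV_\tau(B)],\\
V_\tau(B)&=v+\tfrac14[V_\tau(A)+V_\tau(B)],
\end{align*}
and they give
\[
J(\tau)=V_\tau(A)=\frac{4uv}{3+2u}.
\]
This has positive partial derivatives in $u$ and $v$. Also $du/d\tau(0)>0$ and
$dv/d\tau(1)<0$. So $\partial J/\partial\tau(0)>0$ and
$\partial J/\partial\tau(1)<0$ on the compact set $K$, which proves part~1.

For part~2, we claim that for all $n$,
\[
Q_n(A,0)=Q_n(A,1)=Q_n(B,0)=0\le Q_n(B,1).
\]
This holds for $n=0$. If it holds for $n$, the minimum in \eqref{eq:old-critic}
is zero. The updated entry is then a convex combination of its old value and its
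cost, so the claim holds for $n+1$. Hence $G(\tau_n,Q_n,A)=0$. Since a visit to
$B$ changes only $\tau(1)$, the coordinate $\tau(0)$ never moves.\hfill$\square$

\smallskip
The failure of $\nabla J(\tau_n)\to0$ does not depend on modeling conventions.
If offloading is forced at a full buffer, put $v=1$. If the self-transition
after an offload is omitted, as in the displayed dynamic program of
\cite[Theorem~1]{Jitani}, then $J=4uv/(6+2v-u)$. In both cases
$\partial J/\partial\tau(0)>0$ on $K$. By compactness, this inequality also
survives a small perturbation that makes $c$ strictly increasing.

\section{Proof of Proposition~\ref{prop:descent}}\label{app:descent}

We first dispose of the sampling noise. Put
$\varepsilon_n=\gamma_n[H(\xi_n,\omega_n)-\bar H(\xi_n)]$.

\begin{lemma}\label{lem:noise}
The series $\sum_n\varepsilon_n$ converges almost surely.
\end{lemma}
\begin{proof}
Let $\FIL_n$ be the history up to and including $s_n$, before $a_n$ is drawn.
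Define the column vector
\[
\phi_\xi(s)=\sum_{a,s'}\pi_\tau(a|s)\,q(s'|s,a)\,H(\xi,s,a,s'),
\]
so that $\bar H(\xi)=d_\tau\phi_\xi$. The terms
$\gamma_n[H(\xi_n,\omega_n)-\phi_{\xi_n}(s_n)]$ are martingale differences of
size $O(\gamma_n)$, so their sum converges. It remains to sum
$\varepsilon_n'=\gamma_n(\delta_{s_n}-d_{\tau_n})\phi_{\xi_n}$. Set
\[
u_n(\xi,s)=\sum_{j\ge0}\gamma_{n+j}\,\beta^j(\delta_s-d_\tau)P_\tau^j\phi_\xi .
\]
For stochastic matrices, $\|P^j-\tilde P^j\|_\infty\le j\|P-\tilde P\|_\infty$.
Hence $u_n$ and its Lipschitz constant in $\xi$ are both $O(\tilde\gamma_n)$,
where
\[
\tilde\gamma_n=\sum_{j\ge0}(j+1)\beta^j\gamma_{n+j}.
\]
By the triangle inequality in $\ell^2$, we have
$\sum_n\tilde\gamma_n^2<\infty$.

The restart rule and \eqref{eq:occupancy} give
\[
\EXP[\delta_{s_{n+1}}-d_{\tau_n}\mid\FIL_n]
=\beta(\delta_{s_n}-d_{\tau_n})P_{\tau_n}.
\]
Therefore
$\EXP[u_{n+1}(\xi_n,s_{n+1})\mid\FIL_n]=u_n(\xi_n,s_n)-\varepsilon_n'$, that is,
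\begin{align*}
\varepsilon_n'={}&u_n(\xi_n,s_n)-u_{n+1}(\xi_{n+1},s_{n+1})\\
&+u_{n+1}(\xi_{n+1},s_{n+1})-u_{n+1}(\xi_n,s_{n+1})\\
&+u_{n+1}(\xi_n,s_{n+1})-\EXP[u_{n+1}(\xi_n,s_{n+1})\mid\FIL_n].
\end{align*}
The first line telescopes, and $u_n\to0$ uniformly. The second is
$O(\gamma_n\tilde\gamma_{n+1})$ by \eqref{eq:slow}, so it is summable by the
Cauchy--Schwarz inequality. The third is a martingale difference of size
$O(\tilde\gamma_{n+1})$, so its sum converges.
\end{proof}

The rest is deterministic. Fix a path on which (a) and Lemma~\ref{lem:noise}
hold. Put $w=-\bar H$, which is continuous and nonnegative, and
$U_n=W(\xi_n)+\sum_{j\ge n}\varepsilon_j$. Then $U_n-W(\xi_n)\to0$. Also
$U_{n+1}-U_n\to0$, by \eqref{eq:slow} and the uniform continuity of $W$.
Condition~(a) becomes
\begin{equation}\label{eq:U}
U_{n+1}\le U_n-\gamma_n[w(\xi_n)-\eta_n],\qquad \eta_n\to0.
\end{equation}

Suppose that the bounded sequence $U_n$ does not converge. By (c), there is a
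level $v$ strictly between $\liminf U_n$ and $\limsup U_n$ that $W$ does not
take on $\{w=0\}$. For infinitely many $n$ we have $U_n<v\le U_{n+1}$. Along
these indices $W(\xi_n)\to v$, and \eqref{eq:U} forces $w(\xi_n)<\eta_n$. A
limit point of these $\xi_n$ thus has $W=v$ and $w=0$, a contradiction. So $U_n$
converges, and so does $W(\xi_n)$.

Now suppose that, for some $\kappa>0$, $w(\xi_n)>3\kappa$ for infinitely many
$n$. By \eqref{eq:slow} and the uniform continuity of $w$, there is $t>0$ such
that, for each such $n$, $w(\xi_j)>2\kappa$ whenever $j\ge n$ and
$\gamma_n+\dots+\gamma_{j-1}\le t$. Let $m$ be the first index with
$\gamma_n+\dots+\gamma_{m-1}>t$, which exists because $\sum_j\gamma_j=\infty$.
For large $n$, summing \eqref{eq:U} gives $U_m\le U_n-\kappa t$. This
contradicts the convergence of $U_n$. Hence $w(\xi_n)\to0$.\hfill$\square$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

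\subsection{The critic}

Apply Proposition~\ref{prop:descent} to $(\theta_n,\Theta,b^1_n)$ with
\[
e=Q-Q_\tau,\quad W(\theta)=\tfrac12|e|^2,\quad
H(\theta,\omega)=e(s,a)D(\theta,\omega).
\]
Since $Q_{\tau_{n+1}}-Q_{\tau_n}=O(b^2_n)$, expanding the square gives
\[
W(\theta_{n+1})=W(\theta_n)+b^1_nH(\theta_n,\omega_n)
+O\bigl((b^1_n)^2+b^2_n\bigr).
\]
The last term is $o(b^1_n)$, so (a) holds.

For pairs $z=(s,a)$ and $z'=(s',a')$, put
\[
m(z)=d_\tau(s)\pi_\tau(a|s),\qquad \Pi(z,z')=q(s'|s,a)\pi_\tau(a'|s').
\]
Then $m>0$, and \eqref{eq:occupancy} gives $\beta m\Pi\le m$ entrywise. Because
$Q_\tau=\rho+\beta\Pi Q_\tau$, the mean of $D$ given $z$ is
$(\beta\Pi e-e)(z)$. Using $2e(z)e(z')\le e(z)^2+e(z')^2$, we obtain
\begin{align*}
\bar H(\theta)&=\beta\sum_{z,z'}m(z)\Pi(z,z')e(z)e(z')-\sum_z m(z)e(z)^2\\
&\le\Bigl(\frac\beta2+\frac12-1\Bigr)\sum_z m(z)e(z)^2 .
\end{align*}
So (b) holds, and $\bar H=0$ only where $e=0$. There $W=0$, which gives (c).
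Thus every limit point of $\{\theta_n\}$ has $e=0$, and part~1 follows by
compactness.

\subsection{The thresholds}

Let $\Lambda>0$ be a Lipschitz constant of $\nabla J$ on $K$. Define the Moreau
envelope
\[
W(\tau)=\min_{y\in K}\bigl\{J(y)+\Lambda|y-\tau|^2\bigr\},\qquad\tau\in K.
\]
The function being minimized is strongly convex on $K$. Its unique minimizer
$y=y(\tau)$ is characterized by
\begin{equation}\label{eq:VI}
\langle\nabla J(y)+2\Lambda(y-\tau),\,y'-y\rangle\ge0\quad
\text{for all }y'\in K,
\end{equation}
or equivalently by $y=\PROJ[\tau-\nabla J(y)/(2\Lambda)]$. Since $\PROJ$ is
nonexpansive, the second form gives
\[
|y(\tau)-y(\tilde\tau)|\le|\tau-\tilde\tau|+\tfrac12|y(\tau)-y(\tilde\tau)|.
\]
So $y(\cdot)$ is Lipschitz and $W$ is continuous. By \eqref{eq:VI},
$y(\tau)=\tau$ if and only if $\tau\in\Sigma$. In particular, $W=J$ on $\Sigma$.

Apply Proposition~\ref{prop:descent} to $(\tau_n,K,b^2_n)$ with this $W$ and
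\[
H(\tau,\omega)=-2\Lambda\langle\tau-y(\tau),\,G(\tau,Q_\tau,s)\rangle .
\]
Write $y_n=y(\tau_n)$ and $G_n=G(\tau_n,Q_n,s_n)$. Using $y_n$ as a candidate in
the definition of $W(\tau_{n+1})$, and then the nonexpansiveness of $\PROJ$, we
get
\begin{align*}
W(\tau_{n+1})&\le J(y_n)+\Lambda|\tau_n-b^2_nG_n-y_n|^2\\
&=W(\tau_n)-2\Lambda b^2_n\langle\tau_n-y_n,G_n\rangle+O\bigl((b^2_n)^2\bigr).
\end{align*}
By part~1, $G_n=G(\tau_n,Q_{\tau_n},s_n)+o(1)$, so (a) holds.

Taking $y'=\tau$ in \eqref{eq:VI} gives
$\langle\nabla J(y),\tau-y\rangle\ge2\Lambda|\tau-y|^2$, and hence
$\langle\nabla J(\tau),\tau-y\rangle\ge\Lambda|\tau-y|^2$. By
\eqref{eq:gradient},
\begin{align*}
\bar H(\tau)&=-2\Lambda(1-\beta)\langle\tau-y(\tau),\nabla J(\tau)\rangle\\
&\le-2\Lambda^2(1-\beta)|\tau-y(\tau)|^2 .
\end{align*}
So (b) holds, and $\{\bar H=0\}=\Sigma$.

Each point of $\Sigma$ is either a vertex of $K$ or a critical point of the
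restriction of $J$ to a relatively open face of $K$ (possibly the interior).
There are finitely many faces, so $W(\Sigma)=J(\Sigma)$ is a null set by Sard's
theorem. This gives (c).

Thus $W(\tau_n)$ converges, and every limit point $\tau^\circ$ of $\{\tau_n\}$
lies in $\Sigma$. At each such point,
$J(\tau^\circ)=W(\tau^\circ)=\lim_nW(\tau_n)$. Part~2 follows by compactness.

Finally, $\tau_{n+1}-\tau_n\to0$, so the limit points of each coordinate
$\tau_n(x)$ fill an interval. This interval lies in $\{\tau(x):\tau\in\Sigma\}$.
If $\Sigma$ is finite or countable, the interval is a single point. Together
with part~1, this proves part~3.\hfill$\square$

\end{document}
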